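# The root gap of the precedence formulation under ellipsoidal processing time uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of the worst-case weighted sum of completion times on a single machine when the processing times range over an ellipsoid, and we ask how far the optimum can be from the continuous relaxation of the precedence formulation. If no processing time deviates from its nominal value by more than a fraction $\rho\le 1$, we prove that the ratio is at most $1+\rho/3$, for all correlations and any number of jobs. In particular, it is at most $4/3$ for every ellipsoid of non-negative processing times, whereas it can approach 2 for budgeted or scenario uncertainty. For non-negative correlations and an unrestricted radius, we prove the bound $2/\sqrt3$. Each bound is best possible for its class of instances, and the ratio is unbounded if both assumptions are dropped.

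*Keywords:* Integrality gap, robust optimization, scheduling.

## 1 Introduction

Sequencing jobs on one machine is a standard test case for the strength of integer programming formulations. Let $\mathcal J=\{1,\dots,n\}$ be a set of jobs with weights $w_j>0$, and let $P(n)$ be the set of permutations, where $\sigma(j)$ is the position of job $j$. Write $C_j(\sigma,p)$ for the completion time of $j$ under processing times $p$. When $p$ is known, $\sum_j w_jC_j(\sigma,p)$ is minimized by Smith's rule [13], which sorts the jobs by non-decreasing $p_j/w_j$. When $p$ is only known to lie in a set $U$, the robust problem is

$$\mathrm{OPT}=\min_{\sigma\in P(n)}\ \max_{p\in U}\ \sum_{j\in\mathcal J}w_jC_j(\sigma,p).\tag{1}$$

Alès, Nguyen and Poss [3] study (1) for two sets, both built from positive vectors $\overline p$ and $\hat p$. In the budgeted set $U^\Gamma$ of Bertsimas and Sim [4], at most $\Gamma$ jobs take the value $\overline p_j+\hat p_j$ instead of $\overline p_j$. The other set is the ellipsoid

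$$U^\Omega=\left\{p\in\mathbb R^n:\ p_j=\overline p_j+\delta_j\hat p_j,\ j\in\mathcal J,\ \|\Sigma^{-1/2}\delta\|_2\le\Omega\right\},$$

where $\Sigma$ is positive definite and $\Omega>0$. They show that the resulting problem, $1||U_p^\Omega|\sum_j w_jC_j$, is $\mathcal{NP}$-hard, by viewing a pair of scenarios as a degenerate ellipsoid. They solve both problems through a precedence formulation, and report very small root gaps on random budgeted instances.

This leads to the question addressed here: how large can the root gap be for an ellipsoid? We write $\mathrm{REL}$ for the value of the continuous relaxation and call $\mathrm{OPT}/\mathrm{REL}$ the *root gap*. We measure the size of the ellipsoid by its *relative radius*

$$\rho=\max_{j\in\mathcal J}\ \max_{p\in U^\Omega}\frac{|p_j-\overline p_j|}{\overline p_j}=\max_{j\in\mathcal J}\frac{\Omega\,\hat p_j\sqrt{\Sigma_{jj}}}{\overline p_j}.$$

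Thus $\rho\le1$ holds exactly when all processing times in $U^\Omega$ are non-negative.

The closest earlier work is that of Mastrolilli, Mutsanas and Svensson [9], who obtain a factor 2 for finitely many processing time scenarios by rounding a linear relaxation, together with a matching integrality gap. Kasperski and Zieliński [7] obtain the same factor for the conditional value-at-risk. Such roundings lose a factor 2 on each job separately, and extend to every $U\subseteq\mathbb R^n_+$. For an ellipsoid, applying Smith's rule to $\overline p$ gives the elementary bound $1+\rho$, which again equals 2 at $\rho=1$. The general-purpose roundings of Elbassioni [6] for ellipsoidal sets have guarantees that grow with the dimension. We know of no earlier constant below 2 for the root gap of non-negative ellipsoids.

Our first contribution is that, for every $0<\rho\le1$, the supremum of the root gap over instances of relative radius $\rho$ is exactly $1+\rho/3$ (Theorem 4.1). It is approached with two jobs, by ellipsoids that flatten to the segment between two scenarios. The degenerate ellipsoids used in the hardness proof of [3] are therefore also the worst ones for the relaxation, and further dimensions do not increase the gap. The proof is probabilistic and rests on a sharp variance inequality for random permutations.

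Our second contribution concerns matrices $\Sigma$ with non-negative entries, which include the uncorrelated case. For these, sorting an optimal fractional solution loses at most a factor $2/\sqrt3$, whatever the radius, and no smaller constant holds for the whole class (Theorem 4.2). Both results also bound what a scheduler could gain by learning $p$ in advance.

Section 2 describes the relaxation, Section 3 proves the variance inequality, and Section 4 derives the bounds on the root gap.

## 2 Continuous relaxation

**Precedence formulation** Let $W_i(\sigma)=\sum_{j:\sigma(j)\ge\sigma(i)}w_j$ be the total weight of job $i$ and its successors. Then $\sum_jw_jC_j(\sigma,p)=p^TW(\sigma)$, so

$$\mathrm{OPT}=\min_{\sigma\in P(n)} f(W(\sigma)),\qquad\text{where } f(y)=\max_{p\in U}p^Ty.$$

The formulation of [3] uses the linear ordering variables of Potts [11], with $x_{ij}=1$ when $i$ precedes $j$. Let $X$ be the set of $x\in[0,1]^{n^2}$ such that

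$$x_{ii}=1,\qquad x_{ij}+x_{ji}=1\ \ (i\ne j),\qquad x_{ij}+x_{jk}\le x_{ik}+1.$$

Setting $y_i(x)=\sum_jw_jx_{ij}$, we have $\mathrm{REL}=\min_{x\in X}f(y(x))$.

For the ellipsoid, let $M=\Omega\,\mathrm{diag}(\hat p)\,\Sigma^{1/2}$ and let $m_j^T$ be its $j$-th row. Then $U^\Omega=\{\overline p+M\xi:\|\xi\|_2\le1\}$ and

$$f(y)=\overline p^{\,T}y+\|M^Ty\|_2,\qquad \|m_j\|_2\le\rho\,\overline p_j.\tag{2}$$

**Worst-case scenario** We use the following standard saddle point property.

**Lemma 2.1** *Let $U$ be compact and convex, let $x$ be optimal for the relaxation, and let $y=y(x)$. There is $p^*\in U$ such that, with $\lambda_j=p_j^*/w_j$:*

*(i) $p^{*T}y=f(y)=\mathrm{REL}$;*

*(ii) $x_{ij}=1$ whenever $\lambda_i<\lambda_j$;*

*(iii) $p^{*T}W(\sigma)\ge\mathrm{REL}$ for every $\sigma$, with equality if $\sigma$ sorts the jobs by non-decreasing $\lambda_j$.*

**Proof.** By the minimax theorem, some $p^*\in U$ satisfies $\min_{x'\in X}p^{*T}y(x')=\mathrm{REL}$. Then $\mathrm{REL}\le p^{*T}y\le f(y)=\mathrm{REL}$, which is (i). For every $x'\in X$,

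$$p^{*T}y(x')=\sum_jp_j^*w_j+\sum_{i<j}w_iw_j\,(\lambda_ix'_{ij}+\lambda_jx'_{ji}).$$

A permutation sorted by non-decreasing $\lambda_j$ minimizes all terms of the last sum at once, which gives (iii). By (i), $x$ must also minimize every term, which gives (ii). □

A *class* is a maximal set of jobs with the same value of $\lambda_j$. By (ii), fractional precedences occur only within classes.

## 3 Random permutations

Given $\theta\in\mathbb R^n$, assign to job $j$ the key $T_j=\theta_j+\eta_j$, where the $\eta_j$ are independent and uniform on $[0,1]$. Let $\sigma_\theta$ sort the jobs by increasing key. For $i\ne j$, let $I_{ij}$ be the indicator of $T_i<T_j$, and put

$$q_{ij}=\mathbb E\,I_{ij},\qquad v_{ij}=\operatorname{Var}I_{ij}=q_{ij}q_{ji}\le\tfrac14 .$$

The supports of $T_i$ and $T_j$ overlap on a length $s_{ij}=(1-|\theta_i-\theta_j|)^+$, and $q_{ji}=s_{ij}^2/2$ if $\theta_i\le\theta_j$. In particular, $v_{ij}$ is a non-increasing function of $|\theta_i-\theta_j|$.

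**Mean** We first fit the mean of $W(\sigma_\theta)$ to a fractional solution. The convexity argument is the classical one for fitting a paired comparison model to given scores; see [2] for the Bradley–Terry model.

**Lemma 3.1** *For every $x\in X$ there is $\theta\in\mathbb R^n$ with $\mathbb E\,W(\sigma_\theta)=y(x)$.*

**Proof.** Define

$$\Phi(\theta)=\sum_{i<j}w_iw_j\big(x_{ij}\theta_i+x_{ji}\theta_j-\mathbb E\min(T_i,T_j)\big).$$

This function is continuously differentiable, with

$$\frac{\partial\Phi}{\partial\theta_i}=w_i\sum_{j\ne i}w_j(x_{ij}-q_{ij})=w_i\big(y_i(x)-\mathbb E\,W_i(\sigma_\theta)\big).$$

It therefore suffices to show that $\Phi$ has a global minimizer. The term of a pair $\{i,j\}$ depends only on $\theta_j-\theta_i$, and it equals $w_iw_j(x_{ji}(\theta_j-\theta_i)-\frac12)$ when $\theta_j-\theta_i\ge1$. If two consecutive values among the sorted $\theta_j$ differ by more than 1, we can shift the upper group down until they differ by exactly 1, and $\Phi$ does not increase. Hence the infimum of $\Phi$ over $\mathbb R^n$ equals its infimum over $[0,n]^n$, which is attained. □

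**Variance** The next inequality is the main technical step. It holds with equality for two jobs of equal weight with $\theta_1=\theta_2$. The proof splits the variance into contributions of pairs and triples, a device used by Ailon, Hatano and Takimoto [1] for a different inequality on Plackett–Luce permutations.

**Theorem 3.2** *Let $\theta\in\mathbb R^n$, $W=W(\sigma_\theta)$ and $y=\mathbb E\,W$. For every $u\in\mathbb R^n$,*

$$\operatorname{Var}\Big(\sum_{j}w_ju_jW_j\Big)\le\frac19\sum_{i<j}w_iw_j\,y_iy_j\,(u_i-u_j)^2.\tag{3}$$

**Proof.** Up to an additive constant, $\sum_jw_ju_jW_j$ equals $\sum_{i<j}w_iw_j(u_iI_{ij}+u_jI_{ji})$. Terms of disjoint pairs are independent, so the left-hand side of (3) is

$$\sum_{i<j}w_i^2w_j^2v_{ij}(u_i-u_j)^2+2\sum_i\sum_{\substack{j<k\\ j,k\ne i}}w_i^2w_jw_k\operatorname{Cov}(I_{ij},I_{ik})(u_i-u_j)(u_i-u_k).\tag{4}$$

For the right-hand side, we expand $y_i=w_i+\sum_{k\ne i}q_{ik}w_k$ and drop the non-negative terms that involve two further jobs:

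$$\begin{aligned}y_iy_j\ge{}&(w_i+q_{ij}w_j)(w_j+q_{ji}w_i)\\&+\sum_{k\ne i,j}w_k\big[w_i(q_{jk}+q_{ji}q_{ik})+w_j(q_{ik}+q_{ij}q_{jk})+w_kq_{ik}q_{jk}\big].\end{aligned}\tag{5}$$

Since $\sqrt{v_{ij}}\le\frac12$, the product on the first line of (5) satisfies

$$(1+v_{ij})w_iw_j+q_{ji}w_i^2+q_{ij}w_j^2\ge\big(1+\sqrt{v_{ij}}\big)^2w_iw_j\ge9v_{ij}w_iw_j.$$

This accounts for the first sum in (4).

It remains to compare the coefficients of $w_i^2w_jw_k$, for distinct $i,j,k$. Put $\alpha=u_i-u_j$, $\beta=u_i-u_k$, $\kappa=\operatorname{Cov}(I_{ij},I_{ik})$ and

$$A=q_{jk}+q_{ji}q_{ik},\qquad B=q_{kj}+q_{ki}q_{ij},\qquad D=q_{ji}q_{ki}.$$

Through the second line of (5), the pairs $\{i,j\}$, $\{i,k\}$ and $\{j,k\}$ contribute $A\alpha^2$, $B\beta^2$ and $D(\alpha-\beta)^2$ to the sum in (3). So it suffices to prove

$$A\alpha^2+B\beta^2+D(\alpha-\beta)^2\ge18\,\kappa\,\alpha\beta.\tag{6}$$

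Let $s=s_{ij}$ and $t=s_{ik}$. If $st=0$, then $\kappa=0$ and (6) holds. We assume $s,t>0$.

*Case 1: $\theta_j$ and $\theta_k$ are both at least $\theta_i$, or both at most $\theta_i$.* Either $\mathbb E[I_{ij}\mid T_i]$ or $1-\mathbb E[I_{ij}\mid T_i]$ is distributed as $(s-\eta)^+$, with $\eta$ uniform on $[0,1]$. Its variance is

$$\frac{s^3}3-\frac{s^4}4=\frac{v_{ij}}3-\frac{s^2(1-s)^2}6\le\frac{v_{ij}}3,$$

and likewise for $k$. Given $T_i$, the indicators $I_{ij}$ and $I_{ik}$ are independent. Thus $\kappa$ is the covariance of their conditional expectations, and $|\kappa|\le\frac13\sqrt{v_{ij}v_{ik}}$.

In the present case $|\theta_j-\theta_k|\le\max(|\theta_i-\theta_j|,|\theta_i-\theta_k|)$, so $v_{jk}\ge\min(v_{ij},v_{ik})\ge4v_{ij}v_{ik}$. By the Cauchy–Schwarz inequality,

$$\sqrt{AB}\ge\sqrt{v_{jk}}+\sqrt{v_{ij}v_{ik}}\ge3\sqrt{v_{ij}v_{ik}}\ge9|\kappa|.$$

Hence $A\alpha^2+B\beta^2\ge18|\kappa\alpha\beta|$, which gives (6).

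*Case 2: $\theta_i$ lies between $\theta_j$ and $\theta_k$.* As (6) is symmetric in $j$ and $k$, we may assume $\theta_k\le\theta_i\le\theta_j$. Put $r=s^2t^2$ and $z=s_{jk}=(s+t-1)^+$. Then

$$q_{ji}=\frac{s^2}2,\qquad q_{ik}=\frac{t^2}2,\qquad q_{jk}=\frac{z^2}2.$$

The event $T_j<T_i<T_k$ forces all three keys into the common part of their supports, which has length $z$. Its probability is therefore $z^3/6$. Using $\kappa=-\operatorname{Cov}(I_{ji},I_{ik})$, $s^2+t^2\le1+r$ and $t\le1$, we get

$$\kappa=\frac r4-\frac{z^3}6,\qquad A=\frac{z^2}2+\frac r4,\qquad B\ge\frac{3-z^2}2-\frac r4,\qquad D\ge\frac r4.$$

Twice the difference between the two sides of (6) is thus at least

$$(z^2+r)\alpha^2-2(5r-3z^3)\alpha\beta+(3-z^2)\beta^2.$$

This form is non-negative provided that

$$F(r):=(z^2+r)(3-z^2)-(5r-3z^3)^2\ge0.$$

We have $z\le st\le\big(\frac{1+z}2\big)^2$. With $h=\frac{1-z}2\in[0,\frac12]$, this gives $z^2\le r\le(1-h)^4$. For fixed $z$ the function $F$ is concave, so we only need to check the two endpoints. Expanding,

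$$\begin{aligned}F(z^2)&=3z^2(1-z)^2(2+4z-3z^2),\\ F\big((1-h)^4\big)&=h^3\,(24-94h+88h^2+40h^3-40h^4-25h^5).\end{aligned}$$

The first value is non-negative for $z\in[0,1]$. For the second, when $h\in[0,\frac12]$,

$$40h^3-40h^4-25h^5\ge12h^3\ge9h-3,$$

where the last step follows from $(h+1)(2h-1)^2\ge0$. The factor in parentheses is therefore at least $21-85h+88h^2$, which is positive because $85^2<4\cdot21\cdot88$. This proves (6). □

## 4 Root gap of $1||U_p^\Omega|\sum_jw_jC_j$

**Arbitrary correlations** We now round an optimal fractional solution with the permutations of Section 3. Instead of averaging the robust cost, we average a quadratic polynomial whose two roots are the best-case and worst-case costs of the schedule. This idea is borrowed from the method of expected characteristic polynomials [8] and its version for hyperbolic polynomials [5]. No result of those papers is needed.

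**Theorem 4.1** *If $U=U^\Omega$ has relative radius $\rho\le1$, then*

$$\mathrm{OPT}\le\Big(1+\frac\rho3\Big)\mathrm{REL}.$$

*Conversely, for every $\rho>0$ there are instances of relative radius $\rho$, with two jobs of unit weight, whose root gap is arbitrarily close to $1+\rho/3$.*

**Proof.** Both OPT and REL are continuous in $\Omega$, so we may assume $0<\rho<1$. Take $x$, $y$ and $p^*=\overline p+M\xi^*$ as in Lemma 2.1, where $\|\xi^*\|_2\le1$. By (2), $p_j^*\ge(1-\rho)\overline p_j>0$. Put

$$\mu=\overline p^{\,T}y>0,\qquad\nu=\|M^Ty\|_2,$$

so that $\mathrm{REL}=\mu+\nu$.

*The random schedule.* Apply Lemma 3.1 to the restriction of $x$ to each class. Sample the resulting orders independently, and concatenate them by increasing $\lambda$. Let $\sigma$ be this schedule and $W=W(\sigma)$.

By Lemma 2.1(ii), both $W_j$ and $y_j$ are obtained from their counterparts within the class of $j$ by adding the total weight of the later classes. Hence $\mathbb E\,W=y$. By Lemma 2.1(iii), every realization satisfies

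$$p^{*T}W=p^{*T}y=\mathrm{REL}.\tag{7}$$

Apply Theorem 3.2 within each class, multiply by the value of $\lambda^2$ on that class, and add. The right-hand side only increases when we include the weight of the later classes in each $y_j$, and add the terms for jobs in different classes. Thus, for all $u\in\mathbb R^n$,

$$\mathbb E\Big[\Big(\sum_jp_j^*(W_j-y_j)u_j\Big)^2\Big]\le\frac19\sum_{i<j}p_i^*p_j^*\,y_iy_j\,(u_i-u_j)^2.\tag{8}$$

*A second moment bound.* For $a=(a_0,a')$ and $b=(b_0,b')$ in $\mathbb R\times\mathbb R^n$, define

$$[a,b]=a_0b_0-a'^Tb',\qquad\ell(a)=\frac{a_0}\rho+\xi^{*T}a'.$$

On the hyperplane $H=\ker\ell$ we have $|a_0|\le\rho\|a'\|_2$. Since $\rho<1$, the formula $\|a\|_H^2=-[a,a]$ defines a Euclidean norm on $H$.

For each job, let $a^j=(\rho\overline p_j,m_j)$ and $b^j=a^j/p_j^*$. Then $[a^j,a^j]\ge0$ by (2), and $\ell(b^j)=1$. It follows that $b^i-b^j\in H$ and

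$$\|b^i-b^j\|_H^2=2[b^i,b^j]-[b^i,b^i]-[b^j,b^j]\le2[b^i,b^j].$$

By (7), the random vector

$$S=\sum_j(W_j-y_j)a^j=\sum_jp_j^*(W_j-y_j)(b^j-b^1)$$

lies in $H$. Fix an orthonormal basis of $(H,\|\cdot\|_H)$. For each basis vector, apply (8) with $u_j$ equal to the corresponding coordinate of $b^j-b^1$. Summing over the basis gives

$$\mathbb E\|S\|_H^2\le\frac29\sum_{i<j}y_iy_j[a^i,a^j]\le\frac19\Big[\sum_jy_ja^j,\sum_jy_ja^j\Big]=\frac{\rho^2\mu^2-\nu^2}9.\tag{9}$$

Let $L=\overline p^{\,T}W$ and $N=\|M^TW\|_2$. Since $S=\big(\rho(L-\mu),\,M^T(W-y)\big)$ and $\mathbb E\,W=y$,

$$\mathbb E\|S\|_H^2=\mathbb E[N^2]-\nu^2-\rho^2\operatorname{Var}L.$$

Together with (9) and $\rho<1$, this yields

$$\mathbb E[N^2]\le\operatorname{Var}L+\nu^2+\frac{\rho^2\mu^2}9.\tag{10}$$

*Choice of a realization.* Let $\tau=\mu+\nu+\rho\mu/3$. By (10),

$$\mathbb E[(\tau-L)^2]=\operatorname{Var}L+\Big(\nu+\frac{\rho\mu}3\Big)^2\ge\mathbb E[N^2].$$

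Some realization therefore satisfies $(\tau-L)^2\ge N^2$, that is, $\tau\le L-N$ or $\tau\ge L+N$. The first alternative is impossible, because (7) gives

$$L-N=\min_{p\in U^\Omega}p^TW\le p^{*T}W=\mu+\nu<\tau.$$

Hence $\mathrm{OPT}\le L+N\le\tau\le(1+\rho/3)\,\mathrm{REL}$.

*Tightness.* Take $w=\overline p=(1,1)$, $\hat p=(\rho,\rho)$, $\Omega=1$, $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=c\in(-1,1)$. Both permutations cost $3+\rho\sqrt{5+4c}$. By symmetry and convexity, $x_{12}=\frac12$ is optimal for the relaxation, with value $3+\frac32\rho\sqrt{2+2c}$. The ratio tends to $1+\rho/3$ as $c\to-1$. □

The last example also shows that the root gap is unbounded if neither the radius nor the correlations are restricted.

**Non-negative correlations** Without negative correlations, the radius need not be bounded and a deterministic rounding suffices. We use the midpoint rule of Munier, Queyranne and Schulz [10], with the weights in the role of the processing times.

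**Theorem 4.2** *Let $U=U^\Omega$, with $\Sigma_{ij}\ge0$ for all $i,j$ and with arbitrary relative radius. Let $x$ be optimal for the relaxation, and let $\sigma$ sort the jobs by non-increasing $y_j(x)-w_j/2$. Then*

$$\mathrm{OPT}\le f(W(\sigma))\le\frac2{\sqrt3}\,\mathrm{REL}.$$

*When the radius is unrestricted, the root gap can be arbitrarily close to $2/\sqrt3$, even for $\Sigma=I$ and unit weights.*

**Proof.** Let $y=y(x)$, $W=W(\sigma)$, $Q=MM^T$ and $\nu=\sqrt{y^TQy}>0$. The entries of $Q$ are non-negative. The scenario of Lemma 2.1 is the unique maximizer of $p^Ty$ over the ellipsoid, so

$$p^*=\overline p+\frac{Qy}\nu\ge\frac{Qy}\nu\ge0.\tag{11}$$

If $\lambda_i<\lambda_j$, Lemma 2.1(ii) gives

$$y_i-w_i\ge\sum_{k:\lambda_k\ge\lambda_j}w_k\ge y_j,$$

so $i$ precedes $j$ in $\sigma$. Hence the classes are consecutive in $\sigma$, and $p^{*T}W=\mathrm{REL}$.

We first prove that

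$$\sum_jp_j^*\frac{W_j^2}{y_j}\le\frac43\,\mathrm{REL}.\tag{12}$$

Renumber the jobs so that $\sigma$ processes them in the order $n,n-1,\dots,1$. Then $W_j=w_1+\dots+w_j$, and the positive numbers $c_j=y_j-w_j/2$ are non-decreasing. Set $W_0=0$, let $c(t)=c_j$ on $(W_{j-1},W_j]$ with $c(0)=c_1$, and define

$$\phi(t)=\int_0^t(c(s)-s)\,ds.$$

From $x_{jl}+x_{lj}=1$ we obtain

$$\phi(W_k)=\sum_{j\le k<l}w_jw_lx_{jl}\ge0,$$

which is one of Queyranne's inequalities [12]. By Lemma 2.1(ii), this quantity vanishes at the boundaries of the classes. Since $\phi$ is concave on each $[W_{j-1},W_j]$ and $c$ is non-decreasing,

$$0\le\phi(t)\le t\,c(t)-\frac{t^2}2.\tag{13}$$

Fix a class $\mathcal K$, and let $[t_0,t_1]$ be the union of the intervals $[W_{j-1},W_j]$ for $j\in\mathcal K$. The function $g(t)=\phi(t)(1-t/c(t))$ vanishes at $t_0$ and $t_1$. All its jumps are upward, because $\phi\ge0$ and $c$ is non-decreasing. Hence $\int_{t_0}^{t_1}g'(t)\,dt\le0$. Between the jumps, (13) gives

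$$g'=\frac{(c-t)^2}c-\frac\phi c\ge c-3t+\frac{3t^2}{2c}.$$

Since $\phi(t_0)=\phi(t_1)=0$, the functions $c(t)$ and $t$ have the same integral over $[t_0,t_1]$. Therefore

$$\sum_{j\in\mathcal K}w_j\frac{(W_j-w_j/2)^2}{c_j}\le\int_{t_0}^{t_1}\frac{t^2}{c(t)}\,dt\le\frac43\sum_{j\in\mathcal K}w_jc_j,$$

where the first step is Jensen's inequality. By the Cauchy–Schwarz inequality,

$$\frac{W_j^2}{y_j}\le\frac{(W_j-w_j/2)^2}{c_j}+\frac{w_j}2.$$

Thus $\sum_{j\in\mathcal K}w_jW_j^2/y_j\le\frac43\sum_{j\in\mathcal K}w_jy_j$. Multiplying by the value $\lambda\ge0$ of the class and summing over the classes proves (12).

Now let $\gamma=2/\sqrt3$ and $d=W-\gamma y$. The inequality $2\gamma\nu\sqrt{W^TQW}\le W^TQW+\gamma^2\nu^2$ gives

$$f(W)-\mathrm{REL}=f(W)-p^{*T}W=\sqrt{W^TQW}-\frac{y^TQW}\nu\le\frac{d^TQd}{2\gamma\nu}.$$

We have $Q_{ij}\ge0$ and $2d_id_j\le d_i^2y_j/y_i+d_j^2y_i/y_j$. With (11) and (12), this implies

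$$\frac{d^TQd}\nu\le\sum_j\frac{(Qy)_j}\nu\,\frac{d_j^2}{y_j}\le\sum_jp_j^*\frac{d_j^2}{y_j}\le\Big(\frac43-2\gamma+\gamma^2\Big)\mathrm{REL}=2\gamma(\gamma-1)\,\mathrm{REL}.$$

Hence $f(W)\le\gamma\,\mathrm{REL}$.

For tightness, take $\Sigma=I$, $\Omega=1$, $w_j=\hat p_j=1$, and let $\overline p\to0$. The cost of every permutation tends to $\sqrt{n(n+1)(2n+1)/6}$. The cost of the fractional solution $x_{ij}=\frac12$ $(i\ne j)$ tends to $\sqrt n\,(n+1)/2$. The ratio of these limits tends to $2/\sqrt3$ as $n\to\infty$. □

These last instances have a large radius. We do not determine the best constant when non-negative correlations and $\rho\le1$ are imposed together.

**Comparison with budgeted uncertainty** Theorem 4.1 depends on the shape of the ellipsoid as well as its size. Take unit weights, $n$ even, $0<\rho<1$, and the set $U^\Gamma$ with $\overline p_j=1-\rho$, $\hat p_j=2\rho$ and $\Gamma=n/2$. This set lies in $[1-\rho,1+\rho]^n$. Every permutation costs $n(n+1)/2+\rho n^2/4$, whereas the solution $x_{ij}=\frac12$ $(i\ne j)$ costs $n(n+1)/2$. The root gap is thus at least

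$$1+\frac{\rho\,n}{2(n+1)},$$

which exceeds $1+\rho/3$ for $n\ge4$. The same values arise for $\{p\in[1-\rho,1+\rho]^n:\sum_jp_j=n\}$, so central symmetry does not suffice either. With $\Gamma=1$, $w_j=\hat p_j=1$ and $\overline p\to0$, the same fractional solution gives the ratio $2n/(n+1)$, which tends to 2.

**Value of information** The two theorems also limit the benefit of any more flexible way of scheduling.

**Corollary 4.3** *Let $U=U^\Omega$, and consider any rule that selects a permutation, possibly at random and with full knowledge of $p$. Its worst-case expected cost is at least $\frac3{3+\rho}\,\mathrm{OPT}$ if $\rho\le1$, and at least $\frac{\sqrt3}2\,\mathrm{OPT}$ if $\Sigma$ has non-negative entries. Each constant is best possible for its class of instances.*

**Proof.** Under the scenario $p^*$ of Lemma 2.1, every permutation costs at least REL. The bounds then follow from Theorems 4.1 and 4.2. Conversely, the identity in the proof of Lemma 2.1 holds for every $p$, so Smith's rule minimizes $p^Ty(x')$ over $x'\in X$. Applied to the true $p\in U$, it therefore never costs more than REL. The tight instances of the two theorems are thus tight here as well. □

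In particular, for an ellipsoid of non-negative processing times, randomization, re-sequencing and even perfect foresight can reduce the worst-case cost by at most one quarter.

## References

[1] N. Ailon, K. Hatano, and E. Takimoto. Bandit online optimization over the permutahedron. arXiv:1312.1530, 2013.

[2] D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. arXiv:1811.06662, 2018.

[3] Z. Alès, T. S. Nguyen, and M. Poss. Minimizing the weighted sum of completion times under processing time uncertainty. *Electronic Notes in Discrete Mathematics*, 64:15–24, 2018.

[4] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Math. Program.*, 98(1-3):49–71, 2003.

[5] P. Brändén. Hyperbolic polynomials and the Marcus–Spielman–Srivastava theorem. arXiv:1412.0245, 2014.

[6] K. Elbassioni. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786, 2019.

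[7] A. Kasperski and P. Zieliński. Risk averse single machine scheduling - complexity and approximation. arXiv:1712.03371, 2017.

[8] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

[9] M. Mastrolilli, N. Mutsanas, and O. Svensson. Single machine scheduling with scenarios. *Theoretical Computer Science*, 477:57–66, 2013.

[10] A. Munier, M. Queyranne, and A. S. Schulz. Approximation bounds for a general class of precedence constrained parallel machine scheduling problems. In *IPCO*, pages 367–382, 1998.

[11] C. N. Potts. An algorithm for the single machine sequencing problem with precedence constraints. *Mathematical Programming Study*, 13:78–87, 1980.

[12] M. Queyranne. Structure of a simple scheduling polyhedron. *Math. Program.*, 58:263–285, 1993.

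[13] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3(1-2):59–66, 1956.
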